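\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage{hyperref}

\newcommand{\cl}{\phi}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\imp}{\rightarrow}
\newcommand{\HQC}{\mathcal{Q}}
\renewcommand{\emptyset}{\varnothing}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\opt}{opt}

\theoremstyle{plain}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}
\theoremstyle{definition}
\declaretheorem[name=Example]{example}

\title{The largest optimum bases among convex geometries\\ of small VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

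\begin{abstract}
A convex geometry has VC-dimension at most $q$ when none of its closed sets has more than $q$ extreme points.
Among such geometries on $n$ points, the $q$-acceptant ones have the most closed sets.
We ask whether they also need the longest description by implications, and we show that the answer changes exactly at $n = q^2$.
If $n \geq q^2$, an optimum implicational base has total size at most $(q+1)\binom{n-1}{q}$, and if $n > q^2$, equality characterizes $q$-acceptant convex geometries.
If $q < n < q^2$, the bound is false.
When only the number of implications is counted, $q$-acceptant convex geometries are not extremal for any $2 \leq q < n$.
For $q \geq 2$ and $n \geq 8q^3$, we prove that the largest minimum base has exactly $\binom{n-1}{q} + \binom{n-2}{q-2}$ implications.
The proofs combine small hitting sets of quasi-closed hypergraphs with a rank argument.
\end{abstract}

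\section{Introduction} \label{sec:introduction}

A finite closure system can be specified by a list of rules $A \imp B$, each saying that a closed set which includes $A$ also includes $B$.
Such a list is an implicational base.
Among the bases of a given closure system, the \emph{minimum} ones have the fewest implications, and the \emph{optimum} ones have the least total size $\sum (|A| + |B|)$.
Formal definitions are given in Section~\ref{sec:preliminaries}.

Most of the work on optimum bases concerns the cost of finding one.
Maier~\cite{maier} proved that the problem is hard, and Bichoupan~\cite{bichoupan} that it stays hard in convex geometries.
Kashiwabara and Nakamura~\cite{kn} and Adaricheva~\cite{adaricheva} found classes of convex geometries where it is easy.
Recently, Meunier, Nourine and Vilmin~\cite{mnv} described all the optimum bases of a convex geometry: the premises are the sets of extreme points of the essential sets, and the conclusions are minimum hitting sets of the associated \emph{quasi-closed hypergraphs}.
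With this tool they added to the tractable classes the \emph{$q$-acceptant} convex geometries, in which each closed set $C$ has exactly $\min(q, |C|)$ extreme points.
In this class, which comes from choice theory (see, e.g.,~\cite{ddy}), all the conclusions of an optimum base are singletons.

Acceptant convex geometries are also extremal objects.
The VC-dimension of a convex geometry is the largest number of extreme points of a closed set.
If it is at most $q$ and there are $n$ points, the Sauer--Shelah lemma~\cite{sauer,shelah} allows at most $\sum_{i \leq q} \binom{n}{i}$ closed sets, and the $q$-acceptant convex geometries are those that reach this number.
Their lattices are the extremal lattices of Albano and Chornomaz~\cite{ac} (see also~\cite{chornomaz}), whose canonical bases were characterized by Albano~\cite{albano}.

These two facts suggest the question we study: \emph{among the convex geometries on $n$ points of VC-dimension at most $q$, do the $q$-acceptant ones have the largest optimum bases?}
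They have the most closed sets, but they also have the shortest possible conclusions, and none of their premises has fewer than $q$ elements.
Demetrovics et al.~\cite{dkmt} studied the largest number of independent implications on $n$ points, with no assumption on the closure system.
Under a bound on the VC-dimension, the Sauer--Shelah lemma gives the leading term $n^q/q!$ for the number of implications when $q$ is fixed, but it does not identify the extremal geometries.
We are not aware of an earlier exact result for either measure.

Write $\opt(\cs)$ for the total size of an optimum base of $(X, \cs)$.
Our main result answers the question positively as soon as $n \geq q^2$.

\begin{restatable}{theorem}{THMsize} \label{thm:size}
Let $q \geq 1$ and let $(X, \cs)$ be a convex geometry of VC-dimension at most $q$ on $n \geq q^2$ points. Then
\[ \opt(\cs) \leq (q+1)\binom{n-1}{q}. \]
Equality holds if $(X, \cs)$ is $q$-acceptant. When $n > q^2$, it holds in no other case.
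\end{restatable}

Both conditions on $n$ are best possible.

\begin{restatable}{theorem}{THMsharp} \label{thm:sharp}
For all $2 \leq q < n$ there is a convex geometry $(X, \cs)$ on $n$ points, of VC-dimension $q$ and not acceptant, such that
\[ \opt(\cs) = (q+1)\binom{n-1}{q} + \frac{q^2 - n}{n-1}\binom{n-1}{q-1}. \]
Its minimum bases have $\binom{n-1}{q} + \binom{n-2}{q-2}$ implications.
\end{restatable}

A minimum base of a $q$-acceptant convex geometry has $\binom{n-1}{q}$ implications.
For this second measure, Theorem~\ref{thm:sharp} thus beats acceptant convex geometries however large $n$ is.
We show that for large $n$ it cannot be beaten in turn, even if only the premises are required to be small.

\begin{restatable}{theorem}{THMcount} \label{thm:count}
Let $q \geq 2$ and let $(X, \cs)$ be a convex geometry on $n \geq 8q^3$ points.
Assume that it has VC-dimension at most $q$ or, more generally, a base whose premises have at most $q$ elements.
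Then its minimum bases have at most $\binom{n-1}{q} + \binom{n-2}{q-2}$ implications.
\end{restatable}

The proof of Theorem~\ref{thm:size} goes as follows.
Quasi-closed hypergraphs show that each implication of an optimum base has size at most $q+1$.
A counting identity shows that at most $\binom{n-1}{q}$ closed sets have more than $q$ elements.
The difficulty comes from the essential sets with at most $q$ elements, which this identity does not see.
We prove a Hall-type inequality by which such sets force savings on larger closed sets, and the savings cover their cost when $n \geq q^2$.

\paragraph{Paper Organization.}
Section~\ref{sec:preliminaries} contains the definitions and the known results we use.
In Section~\ref{sec:lengths} we bound the size of a single implication, treat acceptant convex geometries and prove Theorem~\ref{thm:sharp}.
Theorems~\ref{thm:size} and~\ref{thm:count} are proved in Section~\ref{sec:upper}.
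Section~\ref{sec:discussion} lists some remaining questions.

\section{Preliminaries} \label{sec:preliminaries}

Throughout, $X$ is a set with $n \geq 1$ elements.
We write $S + x$ and $S - x$ for $S \cup \{x\}$ and $S \setminus \{x\}$.
We set $\binom{a}{b} = 0$ unless $0 \leq b \leq a$.
A \emph{hitting set} of a hypergraph is a set meeting all its edges, and $\tau$ denotes the least size of a hitting set.

\paragraph{Convex geometries.}
A \emph{closure system} $(X, \cs)$ is given by a family $\cs$ of subsets of $X$, the \emph{closed sets}, which contains $X$ and is stable under intersection.
The least closed set including $S$ is written $\cl(S)$, and we say that $S$ \emph{spans} it.
The system is a \emph{convex geometry} if $\emptyset$ is closed and each closed set $C \neq X$ has a closed superset with $|C| + 1$ elements.
A point $x$ of a closed set $C$ is \emph{extreme} if $C - x$ is closed, and \emph{interior} otherwise.
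These points form the sets $\ex(C)$ and $\inn(C)$, and we put
\[ m(C) := |\ex(C)|, \qquad k(C) := |\inn(C)|. \]
We write $m$ and $k$ when $C$ is understood.
A closed set is \emph{trivial} if $k = 0$.
If $C \subseteq D$ are closed, then $\inn(C) \subseteq \inn(D)$.
In a convex geometry, the sets spanning $C$ are exactly the sets $S$ with $\ex(C) \subseteq S \subseteq C$~\cite{ej}.
In particular, $m \geq 1$ if $C \neq \emptyset$.

The \emph{VC-dimension} of a convex geometry is the maximum of $m(C)$ over $C \in \cs$.
This agrees with the usual definition by shattered sets (see, e.g., \cite[Theorem 3.3]{kt}).
For $1 \leq q \leq n$, the geometry is \emph{$q$-acceptant} if $m(C) = \min(q, |C|)$ for all $C \in \cs$.
All sets with fewer than $q$ elements are then closed.
An equivalent condition is that the injective map $C \mapsto \ex(C)$ has as its image the family of all sets of size at most $q$, which explains the link with the Sauer--Shelah lemma.
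Examples exist for all $q \leq n$: order $X$ linearly, and let $\cl$ add to any set with at least $q$ elements all the points that come after its $q$-th element.

\paragraph{Implicational bases.}
A set $S$ \emph{satisfies} the implication $A \imp B$ if $A \nsubseteq S$ or $B \subseteq S$.
Here $A$ is the \emph{premise}, $B$ the \emph{conclusion} and $|A| + |B|$ the \emph{size}.
A collection of implications is a \emph{base} of $(X, \cs)$ if the closed sets are exactly the sets satisfying all of them.
A base is \emph{minimum} if it has as few implications as possible, and \emph{optimum} if the sum of their sizes is as small as possible.
Optimum bases are minimum~\cite{maier}.

A non-closed set $Q$ is \emph{quasi-closed} if $\cl(A) \subseteq Q$ for each $A \subseteq Q$ with $\cl(A) \neq \cl(Q)$.
A closed set is \emph{essential} if some quasi-closed set spans it.
In a convex geometry, essential sets are non-trivial.
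In any base, each essential set is spanned by some premise (\cite{gd}, see also \cite[Proposition 1]{mnv}).
The \emph{quasi-closed hypergraph} $\HQC(C)$ of an essential set $C$ has an edge $C \setminus Q$ for each inclusion-wise maximal quasi-closed set $Q$ spanning $C$.

\begin{theorem}[{\cite[Theorem 1]{mnv}}] \label{thm:mnv}
The optimum bases of a convex geometry are the collections that consist of one implication $\ex(C) \imp T$ for each essential set $C$, where $T$ is a minimum hitting set of $\HQC(C)$.
\end{theorem}

We call $\ell(C) := m(C) + \tau(\HQC(C))$ the \emph{length} of the essential set $C$.
It is at least $m(C) + 1$.
By Theorem~\ref{thm:mnv}, $\opt(\cs)$ is the sum of the lengths of the essential sets, and a minimum base has as many implications as there are essential sets.

\section{Lengths of essential sets and two families of convex geometries} \label{sec:lengths}

From now on $(X, \cs)$ is a convex geometry.
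We first observe that every predecessor of an essential set provides a hitting set of its quasi-closed hypergraph.

\begin{lemma} \label{lem:length}
Let $C$ be essential and let $x \in \ex(C)$. Then:
\begin{enumerate}[label=(\arabic*)]
    \item $\ell(C) \leq m(C - x) + 1 \leq |C|$;
    \item $\inn(C) \nsubseteq \cl(\ex(C) - x)$.
\end{enumerate}
In particular, if the VC-dimension is at most $q$, then all lengths are at most $q+1$.
\end{lemma}

\begin{proof}
Let $Q$ be a quasi-closed set spanning $C$, so that $\ex(C) \subseteq Q \neq C$.
If $Q$ included $\ex(C - x)$, it would include its closure $C - x$, and hence $C$.
Therefore $\ex(C - x) \setminus \ex(C)$ meets $C \setminus Q$, and it is a hitting set of $\HQC(C)$.
As $\ex(C) - x \subseteq \ex(C - x)$, it has $m(C - x) - m(C) + 1$ elements. This gives (1).
Since $\cl(\ex(C) - x) \subseteq C - x$, we also have $\cl(\ex(C) - x) \subseteq Q$.
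As $Q$ misses an interior point of $C$, (2) follows.
\end{proof}

Our bounds will be expressed through the numbers
\[ R_j := \sum_{C \text{ non-trivial}} \binom{k(C) - 1}{j - m(C)} \qquad (j \geq 0). \]
A non-trivial closed set contributes to $R_j$ if and only if $m \leq j < |C|$.
Its contribution is $1$ if and only if moreover $m = j$ or $|C| = j+1$.
Note that $R_0 = 0$.
We denote by $E_j$ the number of essential sets with $j$ extreme points, so that $E_j \leq R_j$.

The number of implications in the next statement also follows from the description of canonical bases in~\cite{albano}, and the size of the conclusions from \cite[Theorem 3]{mnv}.
We include a short proof.

\begin{proposition} \label{prop:acceptant}
A $q$-acceptant convex geometry has $\binom{n-1}{q}$ non-trivial closed sets.
They are all essential and have length $q+1$.
\end{proposition}

\begin{proof}
Sorting the subsets of $X$ by their closure gives the polynomial identity
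\[ (1+u)^n = \sum_{C \in \cs} u^{m(C)} (1+u)^{k(C)} = f(u) + (1+u) \sum_{j \geq 0} R_j u^j, \]
where $f$ collects the trivial closed sets and has degree at most $q$.
Hence $(1+u)^{n-1} - \sum_j R_j u^j$ has degree less than $q$, that is, $R_q = \binom{n-1}{q}$.
Each non-trivial closed set $C$ has $m = q$ and contributes $1$ to $R_q$.
The set $\ex(C)$ is not closed while its proper subsets are, so it is quasi-closed and $C$ is essential.
Finally, $\ell(C) = q+1$ by Lemma~\ref{lem:length}.
\end{proof}

The second family is obtained from an acceptant convex geometry by adding a point which is implied by any $q-1$ others.

\THMsharp*

\begin{proof}
Let $(Y, \mathcal{A})$ be $q$-acceptant on $n-1$ points. Let $X := Y + y$ with $y \notin Y$, and
\[ \cs := \{S \subseteq Y : |S| \leq q-2\} \cup \{A + y : A \in \mathcal{A}\}. \]
This family contains $\emptyset$ and $X$ and is stable under intersection.
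A set of the first kind stays closed when $y$ is added, and a set of the second kind extends as it does in $\mathcal{A}$.
Thus $(X, \cs)$ is a convex geometry.
The extreme points of $A + y$ are those of $A$ in $\mathcal{A}$, together with $y$ when $|A| \leq q-2$.
So the VC-dimension is $q$, and the non-trivial closed sets are the sets $A + y$ with $|A| \geq q-1$.
There are three cases.
\begin{itemize}
    \item If $|A| = q-1$, the proper subsets of $A$ are in $\cs$, so $A$ is quasi-closed.
    Then $A + y$ is essential of length $q$.
    There are $\binom{n-1}{q-1}$ such sets, and they show that $(X, \cs)$ is not acceptant.
    \item If $|A| = q$, then $A$ is trivial in $\mathcal{A}$ and $y$ is the only interior point of $A + y$.
    By Lemma~\ref{lem:length}(2), $A + y$ is not essential.
    \item If $|A| > q$, let $Q := \ex(A + y) + y$, which is not closed.
    A subset $B$ of $Q$ that does not span $A + y$ has at most $q-1$ points in $Y$, so $\cl(B) \subseteq B + y \subseteq Q$.
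    Hence $Q$ is quasi-closed, and $A + y$ is essential of length $q+1$.
    There are $\binom{n-2}{q}$ such sets by Proposition~\ref{prop:acceptant}.
\end{itemize}
The number of essential sets is $\binom{n-1}{q-1} + \binom{n-2}{q} = \binom{n-1}{q} + \binom{n-2}{q-2}$, and $\opt(\cs) = q\binom{n-1}{q-1} + (q+1)\binom{n-2}{q}$.
Substituting $\binom{n-2}{q} = \binom{n-1}{q} - \frac{n-q}{n-1}\binom{n-1}{q-1}$ gives the stated value.
\end{proof}

\begin{example}
Let $q = 2$ and $n = 4$.
Four points $a, b, c, d$ placed in this order on a line form a $2$-acceptant convex geometry, with optimum base $\{ac \imp b,\ bd \imp c,\ ad \imp b\}$.
The geometry of Theorem~\ref{thm:sharp} has optimum base $\{a \imp y,\ b \imp y,\ c \imp y,\ ac \imp b\}$.
Both have total size $9$.
For $q = 3$ and $n = 8, 9, 10$, acceptant convex geometries give the sizes $140$, $224$, $336$, while Theorem~\ref{thm:sharp} gives $143$, $224$, $332$.
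\end{example}

\section{Upper bounds} \label{sec:upper}

In this section the VC-dimension of $(X, \cs)$ is unrestricted unless we say otherwise.
All sums over $C$ range over the non-trivial closed sets.

\subsection{A Hall-type inequality} \label{subsec:hall}

Let $J \subseteq X$.
For each closed set $C \supseteq J$ with $\inn(C) \nsubseteq J$, fix a point of $\inn(C) \setminus J$ and call it the \emph{$J$-pivot} of $C$.
A set $T \subseteq X \setminus J$ is \emph{$J$-basic} if $\cl(T \cup J)$ either has no $J$-pivot or has its $J$-pivot in $T$.
The next lemma shows that basic sets are well spread.
Its proof uses the rank of the boundary map of a simplex, a classical device in extremal set theory~\cite{lovasz,kalai}.

\begin{lemma} \label{lem:hall}
Let $j \geq 1$, let $z \in X \setminus J$ and let $\mathcal{S}$ be a family of $(j-1)$-subsets of $X \setminus (J + z)$.
Then at least $|\mathcal{S}|$ of the $J$-basic $j$-sets include a member of $\mathcal{S}$.
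\end{lemma}

\begin{proof}
Consider the vector space over $\mathbb{F}_2$ with a basis vector $e_S$ for each $(j-1)$-subset $S$ of $X \setminus J$.
For a $j$-subset $T$ of $X \setminus J$, put $\partial T := \sum_{x \in T} e_{T - x}$.
Let $V$ be the span of the vectors $\partial T$ with $T$ $J$-basic.

We show that $\partial T \in V$ for every $T$, by induction on the size of $C := \cl(T \cup J)$.
If $T$ is not $J$-basic, then $C$ has a $J$-pivot $d \notin T$, and
\[ \partial T = \sum_{x \in T} \partial (T - x + d). \]
For each $x \in T$, the set $(T - x + d) \cup J$ spans either $C$ or a smaller closed set.
In the first case $T - x + d$ is $J$-basic, and in the second the induction hypothesis applies.
Hence $\partial T \in V$.

Now project onto the coordinates indexed by $\mathcal{S}$.
For $S \in \mathcal{S}$, the vector $\partial(S + z)$ projects to $e_S$, because no member of $\mathcal{S}$ contains $z$.
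So the projection of $V$ has dimension $|\mathcal{S}|$, and at least $|\mathcal{S}|$ of the vectors that generate $V$ have a non-zero projection.
\end{proof}

\begin{corollary} \label{cor:R}
For every $j \geq 1$ we have $R_j \leq \binom{n-1}{j}$.
\end{corollary}

\begin{proof}
The number of $j$-sets that span a non-trivial closed set $C$ and avoid its $\emptyset$-pivot is $\binom{k-1}{j-m}$.
Thus $R_j$ counts the $j$-sets that are not $\emptyset$-basic.
By Lemma~\ref{lem:hall}, at least $\binom{n-1}{j-1}$ of the $\binom{n}{j}$ $j$-sets are $\emptyset$-basic.
\end{proof}

For points in general position in $\mathbb{R}^{j-1}$, Corollary~\ref{cor:R} is the known fact that there are at least $\binom{n-1}{j-1}$ empty simplices~\cite{km,bf}.
We need to apply Lemma~\ref{lem:hall} with $J \neq \emptyset$ as well, and to average over $J$ and $z$.

Fix $j \geq 2$ with $n \geq j+2$, and let $r \in \{1, 2\}$.
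A \emph{lower triple} $(S, J, z)$ consists of a $(j-1)$-set $S$, an $r$-set $J \subseteq \cl(S) \setminus S$ and a point $z \notin S \cup J$.
An \emph{upper triple} is a triple $(T, J, z)$ where $T$ is a $J$-basic $j$-set and $T \supseteq S$ for some lower triple $(S, J, z)$.
Let $\alpha_r(C)$ and $\beta_r(C)$ be the numbers of lower and upper triples whose first entry spans $C$.
For a closed set $C$, we put
\[ t = t(C) := j - 1 - m(C). \]

\begin{lemma} \label{lem:triples}
We have $\sum_C \alpha_r(C) \leq \sum_C \beta_r(C)$. Moreover, for each non-trivial closed set $C$:
\begin{enumerate}[label=(\arabic*)]
    \item $\alpha_r(C) = \binom{k}{r}\binom{k-r}{t}(n-j-r+1)$;
    \item if $m < j$, then $\beta_r(C) \leq \binom{k}{r}\binom{k-r-1}{t}(n-r)$;
    \item if $m \geq j$, then $\beta_r(C) = 0$ unless $m = j$, $k = r$ and $C$ is not essential, in which case $\beta_r(C) \leq n-r$.
\end{enumerate}
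\end{lemma}

\begin{proof}
If the first entry of a triple spans $C$, then it includes $\ex(C)$ and is disjoint from $J \subseteq C$.
So $J \subseteq \inn(C)$ and $C$ is non-trivial.
The inequality between the sums is then Lemma~\ref{lem:hall}, summed over all $J$ and $z$.

For (1), choose $J$, then the $t$ interior points of $C$ that lie in $S$, then $z$.
Now let $(T, J, z)$ be an upper triple with $\cl(T) = C$. Note that $\cl(T \cup J) = C$.
If $m < j$, then $T$ contains a point of $\inn(C) \setminus J$.
So $C$ has a $J$-pivot, and $T$ consists of $\ex(C)$, this pivot and $t$ other points of $\inn(C) \setminus J$.
As $z \notin J$, we get (2).
If $m \geq j$, then $m = j$ and $T = \ex(C)$.
Since $T$ is $J$-basic and contains no interior point, $C$ has no $J$-pivot, that is, $J = \inn(C)$.
As $J \subseteq \cl(T - x)$ for some $x \in T$, Lemma~\ref{lem:length}(2) shows that $C$ is not essential.
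Only $z$ remains to be chosen, which gives (3).
\end{proof}

\subsection{The surplus of a closed set} \label{subsec:surplus}

We now use Lemma~\ref{lem:triples} with $r = 1$ to compare $R_j$ with $R_{j-1}$.

\begin{lemma} \label{lem:surplus}
Let $j \geq 2$, $n \geq j^2$ and $\theta := \frac{n-j}{n-1}$, so that $\theta \geq \frac{j}{j+1}$.
One can assign a \emph{surplus} $s(C) \geq 0$ to each non-trivial closed set $C$ in such a way that
\[ \sum_C s(C) \leq R_j - \theta R_{j-1} \]
and the following hold:
\begin{enumerate}[label=(\arabic*)]
    \item if $m = j$ and $C$ is essential, then $s(C) = 1$; the same is true if $m = j$ and $k \geq 2$;
    \item if $t = 0$, $k = 2$ and $C$ is essential of length $j+1$, then $s(C) = 1 - \theta$;
    \item if $t = 0$ and $k \geq 3$, then $s(C) \geq (k-1)\theta - 1$;
    \item if $t \geq 1$ and $k \geq t+2$, then $s(C) \geq \binom{k-2}{t}\left(\frac{k}{j} - k(1-\theta) + \frac{\theta}{k-2}\right)$.
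\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha$ and $\beta$ for $\alpha_1$ and $\beta_1$.
The estimate of Lemma~\ref{lem:triples}(2) is too weak when $t = 0$ and $k = 2$, so we begin by computing $\beta(C)$ in that case.
Here $|C| = j+1$, and the upper triples have the form $(C - y, \{y\}, z)$ with $y \in \inn(C)$.
The set $C - y$ is indeed $\{y\}$-basic.
Each of the $n-j$ points $z \notin \ex(C) + y$ gives an upper triple, with $S = \ex(C)$.
A point $z \in \ex(C)$ gives one if and only if $y \in \cl(C - y - z)$, that is, $y \in \inn(C - z)$.
Hence
\begin{equation} \label{eq:beta}
\beta(C) = 2(n-j) + \sum_{z \in \ex(C)} k(C - z).
\end{equation}
The sum has $j-1$ terms, each at most $2$.
Let $\lambda(C)$ be the number of terms equal to $2$.
Such a term comes from a closed set $D = C - z$ with $|D| = j$ and $k(D) = 2$.
Each such $D$ arises from at most $n-j$ pairs $(C, z)$, and $\beta(D) = 0$ by Lemma~\ref{lem:triples}(2).
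We move the excess from $C$ to $D$ by putting
\[
\beta'(C) := \begin{cases}
\beta(C) - \lambda(C) & \text{if } k = 2 \text{ and } |C| = j+1, \\
n - j & \text{if } k = 2 \text{ and } |C| = j, \\
\beta(C) & \text{otherwise.}
\end{cases}
\]
Then $\sum_C \alpha(C) \leq \sum_C \beta(C) \leq \sum_C \beta'(C)$.
Define
\[ s(C) := \binom{k-1}{t+1} - \theta\binom{k-1}{t} + \frac{\alpha(C) - \beta'(C)}{n-1}. \]
The first two terms sum to $R_j - \theta R_{j-1}$, which gives the bound on $\sum_C s(C)$.
By Lemma~\ref{lem:triples}(1),
\[ s(C) = \binom{k-1}{t+1} + \theta(k-1)\binom{k-1}{t} - \frac{\beta'(C)}{n-1}. \]
We go through all cases, keeping in mind that $|C| = j - 1 - t + k$.

\emph{Case $m \geq j$.}
If $m > j$, then $s(C) = 0$.
If $m = j$, then $s(C) = 1 - \beta(C)/(n-1)$.
By Lemma~\ref{lem:triples}(3), this is non-negative and (1) holds.

\emph{Case $t \geq 0$ and $k \leq t+1$.}
Here $\beta(C) = 0$.
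So $\beta'(C) = 0$ and $s(C) \geq 0$, unless $k = 2$ and $t = 1$, in which case $s(C) = \theta - \theta = 0$.

\emph{Case $t = 0$ and $k = 2$.}
By~\eqref{eq:beta}, $\beta'(C) \leq 2(n-j) + (j-1) = (1 + \theta)(n-1)$, so $s(C) \geq 0$.
If $C$ is essential of length $j + 1 = |C|$, then $C - z$ is trivial for each $z \in \ex(C)$, by Lemma~\ref{lem:length}(1).
Then $\beta'(C) = 2(n-j)$ and $s(C) = 1 - \theta$, which is (2).

\emph{Case $t = 0$ and $k \geq 3$.}
We have $s(C) \geq (k-1) + \theta(k-1) - k$, which is (3).
This is positive since $\theta \geq 2/3$.

\emph{Case $t \geq 1$ and $k \geq t+2$.}
Let $N := \binom{k-2}{t}$, so that $\beta'(C) \leq kN(n-1)$.
As $m \geq 1$, we have $t + 2 \leq j$. Therefore
\begin{align*}
\binom{k-1}{t+1} &= \frac{k-1}{t+1}\,N \geq \frac{k}{t+2}\,N \geq \frac{k}{j}\,N, \\
(k-1)\binom{k-1}{t} &= \frac{(k-1)^2}{k-1-t}\,N \geq \frac{(k-1)^2}{k-2}\,N = \Big(k + \frac{1}{k-2}\Big)N.
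\end{align*}
This gives (4), and the bound in (4) is positive since $1 - \theta \leq \frac{1}{j+1}$.
\end{proof}

\subsection{The total size} \label{subsec:size}

Let $L_j$ be the number of essential sets $C$ with $m(C) < j < \ell(C)$.
These sets account for the conclusions that are not singletons.

\begin{lemma} \label{lem:level}
If $j \geq 1$ and $n \geq j^2$, then
\[ (j+1)E_j + L_j \leq (j+1)R_j - jR_{j-1}. \]
The inequality is strict if $n > j^2$ and some non-trivial closed set has exactly $j$ elements.
\end{lemma}

\begin{proof}
For $j = 1$ the inequality reads $2E_1 \leq 2R_1$, and closed singletons are trivial.
Let $j \geq 2$, and take $\theta$ and $s$ from Lemma~\ref{lem:surplus}. Put
\[ \gamma := (j+1)\theta - j = \frac{n - j^2}{n-1} \geq 0, \qquad w(C) := (j+1)s(C) + \gamma\binom{k-1}{t} \geq 0. \]
Then $\sum_C w(C) \leq (j+1)R_j - jR_{j-1}$.
A set counted by $E_j$ has $w(C) = j+1$.

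Let $C$ be counted by $L_j$. Then $t \geq 0$ and $|C| \geq \ell(C) \geq j+1$, so $k \geq t+2$.
We check that $w(C) \geq 1$.
If $t = 0$ and $k = 2$, then $\ell(C) = j+1$ and $w(C) = (j+1)(1-\theta) + \gamma = 1$.
If $t = 0$ and $k \geq 3$, then $w(C) \geq (j+1)(2\theta - 1) \geq j - 1 \geq 1$.
If $t \geq 1$, then
\[ w(C) \geq (j+1)\Big(\frac{k}{j} - \frac{k}{j+1}\Big) + \frac{j}{k-2} \geq \frac{k}{j} + \frac{j}{k} \geq 2. \]
This proves the inequality.
Finally, a non-trivial closed set with $j$ elements is counted neither by $E_j$ nor by $L_j$.
It has $k = t+1$, so $w(C) \geq \gamma$, and $\gamma > 0$ when $n > j^2$.
\end{proof}

\begin{proposition} \label{prop:truncated}
Let $q \geq 1$. In every convex geometry on $n \geq q^2$ points,
\[ \sum_{\substack{C \text{ essential} \\ m(C) \leq q}} \min(\ell(C), q+1) \;\leq\; (q+1)R_q \;\leq\; (q+1)\binom{n-1}{q}. \]
The first inequality is strict if $n > q^2$ and some non-trivial closed set has at most $q$ elements.
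\end{proposition}

\begin{proof}
Add the inequalities of Lemma~\ref{lem:level} for $j = 1, \dots, q$.
The right-hand sides telescope to $(q+1)R_q$.
On the left, an essential set $C$ with $m \leq q$ contributes $m+1$ for $j = m$, and $1$ for each $j$ with $m < j < \min(\ell(C), q+1)$.
Its total contribution is $\min(\ell(C), q+1)$.
The second inequality is Corollary~\ref{cor:R}.
\end{proof}

\THMsize*

\begin{proof}
By Lemma~\ref{lem:length}, the sum in Proposition~\ref{prop:truncated} is $\opt(\cs)$, which proves the bound.
By Proposition~\ref{prop:acceptant}, $q$-acceptant convex geometries attain it.

Assume that $n > q^2$ and that equality holds.
By Proposition~\ref{prop:truncated}, $\opt(\cs) = (q+1)R_q$ and every non-trivial closed set has more than $q$ elements.
Each such set thus contributes at least $1$ to $R_q$, and at most $q+1$ to $\opt(\cs)$.
It follows that each non-trivial closed set is essential of length $q+1$ and contributes exactly $1$ to $R_q$.

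Suppose that some non-trivial closed set $C$ has $m(C) < q$.
Then $q \geq 2$, and $|C| = q+1$ because $C$ contributes $1$ to $R_q$.
As $n > q^2 > q+1$, there is a closed set $D = C + z$ with $z \notin C$.
This set is non-trivial, hence essential of length $q+1$.
But $z \in \ex(D)$, so Lemma~\ref{lem:length}(1) gives $\ell(D) \leq m(C) + 1 \leq q$, a contradiction.
Thus all non-trivial closed sets have $q$ extreme points.
Since trivial closed sets have at most $q$ elements, $(X, \cs)$ is $q$-acceptant.
\end{proof}

Proposition~\ref{prop:truncated} also applies to some convex geometries of large VC-dimension.
Recall that the \emph{affine} convex geometry of a finite set $X \subseteq \mathbb{R}^d$ has as closed sets the intersections of $X$ with convex sets.

\begin{corollary}
The affine convex geometry of any $n \geq (d+1)^2$ points of $\mathbb{R}^d$, in general position or not, has a base of total size at most $(d+2)\binom{n-1}{d+1}$.
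\end{corollary}

\begin{proof}
By Carath\'eodory's theorem, there is a base whose premises have at most $d+1$ elements.
So essential sets have at most $d+1$ extreme points.
Their quasi-closed hypergraphs have a single edge \cite[Section 4.3]{mnv}, so their lengths are at most $d+2$.
Apply Proposition~\ref{prop:truncated} with $q = d+1$.
\end{proof}

\subsection{The number of implications} \label{subsec:count}

To count implications exactly, we need a positive surplus on all the closed sets with $q-1$ extreme points and at least two interior points.
We obtain it from Lemma~\ref{lem:triples} with $r = 2$.

\THMcount*

\begin{proof}
Under either assumption, essential sets have at most $q$ extreme points.
Take $\theta$ and $s$ from Lemma~\ref{lem:surplus} with $j = q$.
It is enough to prove that
\begin{equation} \label{eq:goal}
E_1 + \dots + E_q \leq R_q + (1 - \theta)R_{q-1},
\end{equation}
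because Corollary~\ref{cor:R} bounds the right-hand side by $\binom{n-1}{q} + \frac{q-1}{n-1}\binom{n-1}{q-1} = \binom{n-1}{q} + \binom{n-2}{q-2}$.
For $q = 2$, \eqref{eq:goal} follows from $E_2 \leq R_2 - \theta R_1$ and $E_1 \leq R_1$.
Let $q \geq 3$.
Put $\delta := 1/(4q^2)$, and let $P$ be the number of closed sets with $m = q-1$ and $k \geq 2$.

We first show that
\begin{equation} \label{eq:top}
E_q + \delta P \leq R_q - \theta R_{q-1}.
\end{equation}
Define
\[ g(C) := \frac{\alpha_2(C) - \beta_2(C)}{n-2}, \qquad s'(C) := s(C) + 2\delta g(C). \]
By Lemma~\ref{lem:triples}, $\sum_C s'(C) \leq R_q - \theta R_{q-1}$.
We check that $s'$ is non-negative, equals $1$ on the sets counted by $E_q$, and is at least $\delta$ on those counted by $P$.
\begin{itemize}
    \item Let $m \geq q$. Then $g(C) = 0$ unless $m = q$, $k = 2$ and $C$ is not essential.
    In that case $g(C) \geq -1$ and $s(C) = 1$, so $s'(C) \geq 0$.
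    \item Let $m < q$ and $k \leq t+2$. Then $\beta_2(C) = 0$, so $g(C) \geq 0$.
    If $t = 0$ and $k = 2$, then $g(C) = \frac{n-q-1}{n-2} \geq \frac12$, so $s'(C) \geq \delta$.
    \item Let $m < q$ and $k \geq t+3$, and put $N := \binom{k-2}{t}$. Since $k \leq n-1$,
    \[ g(C) \geq -\binom{k}{2} N\, \frac{q-1}{n-2} \geq -\frac{kqN}{2}. \]
    We have $1 - \theta \leq \frac{1}{2q} \leq \frac16$.
    If $t \geq 1$, Lemma~\ref{lem:surplus}(4) gives $s(C) \geq \frac{kN}{2q}$.
    If $t = 0$, then $N = 1$ and Lemma~\ref{lem:surplus}(3) gives $s(C) \geq \frac{5k - 11}{6} \geq \frac{k}{6} \geq \frac{kN}{2q}$.
    In both cases $s'(C) \geq \frac{kN}{4q} \geq \delta$.
\end{itemize}
This proves~\eqref{eq:top}.

We turn to the essential sets with fewer than $q$ extreme points.
Let $M_i$ be the number of $i$-sets whose closure is non-trivial.
Then $E_i \leq M_i = \sum_C \binom{k}{i-m} = R_i + R_{i-1}$.
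By double counting, at least $\frac{n-i}{i+1}M_i$ sets of size $i+1$ include a set counted by $M_i$, and they are all counted by $M_{i+1}$.
In particular $M_{i+1} \geq 2M_i$ for $i < q$, so
\begin{equation} \label{eq:low}
E_1 + \dots + E_{q-2} \leq 2M_{q-2}.
\end{equation}
Let $C$ be essential with $m = q-1$ and $k = 1$.
By Lemma~\ref{lem:length}(2), $\ex(C) - x$ is a trivial closed set for each $x \in \ex(C)$.
So $\ex(C)$ is counted by $M_{q-1}$ but includes no set counted by $M_{q-2}$.
Since $n \geq 8q^3$ implies $\frac{n-q+2}{q-1} \geq 8q^2 + 1$, and since $R_{q-2} \leq M_{q-2}$, we get
\[ E_{q-1} \leq P + M_{q-1} - (8q^2+1)M_{q-2} \leq P + R_{q-1} - 8q^2 M_{q-2}. \]
Adding $\delta$ times this inequality to $1 - \delta$ times the inequality $E_{q-1} \leq R_{q-1}$ yields
\begin{equation} \label{eq:middle}
E_{q-1} \leq R_{q-1} + \delta P - 2M_{q-2}.
\end{equation}
The sum of \eqref{eq:top}, \eqref{eq:low} and \eqref{eq:middle} is~\eqref{eq:goal}.
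\end{proof}

\section{Discussion} \label{sec:discussion}

For $2 \leq q < n$, we have shown that $q$-acceptant convex geometries have the largest optimum bases among convex geometries of VC-dimension at most $q$ if and only if $n \geq q^2$.
Hence, for $n > q^2$, this class is characterized by the size of its optimum bases, just as it is by its number of closed sets.

We have not determined the maximum of $\opt(\cs)$ when $q < n < q^2$.
For all $n$, Lemma~\ref{lem:length} and Corollary~\ref{cor:R} give $\opt(\cs) \leq (q+1)\sum_{j \leq q}\binom{n-1}{j}$, so acceptant convex geometries stay within a factor $1 + o(1)$ of the maximum as long as $q = o(n)$.
Is there a constant $c$ such that the geometries of Theorem~\ref{thm:sharp} are extremal for $cq \leq n \leq q^2$?
Similarly, we do not expect the condition $n \geq 8q^3$ in Theorem~\ref{thm:count} to be best possible.

Theorem~\ref{thm:count} only needs small premises, but Theorem~\ref{thm:size} fails under this weaker assumption.
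Already for $q = 1$, the down-sets of a poset with about $n^2/4$ covering pairs require a base of quadratic size.
It would be interesting to find the largest value of $\opt(\cs)$ when premises have at most $q$ elements.
By Theorem~\ref{thm:mnv}, this asks how many quasi-closed hypergraphs of one convex geometry can have large minimum hitting sets at the same time.

\end{document}
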